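# No Borel condition characterizes local quadratic convergence of the LP-Newton and constrained Levenberg–Marquardt methods for complementarity systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The LP-Newton method and the constrained Levenberg–Marquardt method converge locally quadratically for complementarity systems that satisfy a piecewise error bound. We ask whether this assumption can be weakened to one that is also necessary. The first method is taken with the maximum norm, and the second with the Euclidean norm and the squared residual as regularization parameter. We show that, among polynomial systems of degree at most eight and of a suitable fixed size, those for which a method converges quadratically from all nearby feasible starting points do not form a Borel set. For rational data, this property is $\Pi^1_1$-complete. The lower bounds already hold on a one-parameter family with one complementarity pair, a polytope as feasible set, and the ordinary Lipschitzian error bound. They apply to Q-quadratic, R-quadratic, Q-superlinear and Q-linear convergence, but not to R-superlinear convergence.

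**Keywords** Complementarity condition · Piecewise error bound · LP-Newton method · Levenberg–Marquardt method · Borel set · Undecidability

## 1 Introduction

This paper is about the limits of local convergence theory for the complementarity system

$$a(z)=0,\quad b(z)\ge0,\quad c(z)\ge0,\quad d(z)\ge0,\quad c(z)^\top d(z)=0, \tag{1}$$

where $a,b,c,d$ are polynomial mappings. We use the reformulation

$$F(z):=\begin{pmatrix}a(z)\\ \min\{c(z),d(z)\}\end{pmatrix}=0\quad\text{s.t.}\quad z\in\Omega:=\{z\mid b(z)\ge0,\ c(z)\ge0,\ d(z)\ge0\}. \tag{2}$$

Let $z\in\Omega$ be an iterate with $\rho:=\|F(z)\|>0$, and let $G(z)$ be the Jacobian of a smooth selection of $F$ that is active at $z$. The LP-Newton method [7] obtains the next iterate $z^+$ from

$$\min_{z'\in\Omega,\ \gamma}\ \gamma\quad\text{s.t.}\quad\|F(z)+G(z)(z'-z)\|\le\gamma\rho^2,\quad\|z'-z\|\le\gamma\rho, \tag{3}$$

where all norms are maximum norms. The constrained Levenberg–Marquardt method [6, 12] obtains it from

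$$\min_{z'\in\Omega}\ \|F(z)+G(z)(z'-z)\|^2+\rho^2\|z'-z\|^2, \tag{4}$$

where all norms are Euclidean.

Fischer, Herrich, Izmailov and Solodov [8] proved that both methods converge locally quadratically if every branch of (1) has a Lipschitzian error bound. This piecewise error bound covers a chain of more special assumptions, among them full rank, constant rank and noncriticality. Later work allows inexact subproblems [11] or Hölderian error bounds [2], or uses a different algorithm [5]. It is natural to hope that such weakenings will end in a condition that is both necessary and sufficient.

Our goal is to show that they cannot. For polynomial systems of fixed size and degree, a Lipschitzian error bound or a rank condition describes a semialgebraic set of coefficients. So does any other first-order statement about the data, including statements about any fixed number of iterations. Countable combinations of such conditions describe Borel sets. We prove that the systems for which the conclusion of [8] holds do not form a Borel set, even if the ordinary error bound is assumed. For rational data we determine the exact logical complexity of that conclusion.

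The closest negative results known to us concern dynamical systems. Arnold [1] showed that Lyapunov stability has no algebraic criterion. Stability problems are undecidable for saturated linear systems [3] and, by recent results, for polynomial vector fields [15, 19]. The set of good starting points of Newton's method is undecidable in the real number model [4]. Undecidability still leaves room for a characterization by countably many algebraic conditions, which our result excludes. We know of no earlier result of this strength for the local convergence of a Newton-type method.

Three ideas are borrowed. Piecewise affine maps can simulate machines [14, 20]. The question whether an event can recur infinitely often encodes infinite paths in trees [10]. Non-Borel sets serve as an obstruction to classification in ergodic theory [9]. Our contribution is to realize such a recurrence problem inside a rapidly convergent Newton-type iteration, while controlling all nearby starting points and all solutions of the subproblems.

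Section 2 fixes the convergence property. In Sect. 3 we encode paths in a graph by a piecewise affine recursion that tolerates errors. Section 4 embeds this recursion in a complementarity system and analyzes one step of each method. Section 5 proves that convergence is quadratic exactly when the graph has no infinite path (Theorem 1). The consequences for convergence conditions are drawn in Sect. 6 (Theorem 2).

The solution set of (1) is denoted by $Z$, and $z^*\in Z$ is a reference solution. We write $[v]_+$ for the componentwise positive part of $v$. For nonnegative quantities, $p\gtrsim q$ means $q=O(p)$.

## 2 The convergence property and a basic estimate

A *run* of a method is a sequence generated by it, with any choice of active selections and of solutions of the subproblems. A run stops if it reaches $Z$. We study the following property of a method.

**Property Q** There is a neighborhood of $z^*$ such that every infinite run starting in its intersection with $\Omega$ converges Q-quadratically to a point of $Z$.

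A sequence with limit $\bar z$ converges R-quadratically if $\limsup\|z^k-\bar z\|^{2^{-k}}<1$. It converges Q-linearly if $\limsup\|z^{k+1}-\bar z\|/\|z^k-\bar z\|<1$. Both follow from Q-quadratic convergence.

Our systems have scalar functions $c$ and $d$ with $c(z^*)=d(z^*)=0$. In this case the two error bounds read as follows.

**Condition 1** (Error bound) We have $\operatorname{dist}[z,Z]=O(\|F(z)\|)$ for $z\in\Omega$ near $z^*$.

**Condition 2** (Piecewise error bound) Consider the two systems obtained from (1) by replacing $c(z)d(z)=0$ with $c(z)=0$ or with $d(z)=0$. For each of them, the distance to its solution set is bounded near $z^*$ by a multiple of its constraint violation.

Condition 2 implies Property Q for both methods [8, Theorems 1 and 3]. The next observation lets us estimate their steps together. In the norm of the method at hand, put

$$V(z'):=\max\{\|z'-z\|,\ \|F(z)+G(z)(z'-z)\|/\rho\}.$$

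**Proposition 1** *For both methods, $V(z^+)\le\sqrt2\,V(z')$ for all $z'\in\Omega$.*

*Proof* Problem (3) minimizes $V$ over $\Omega$. The objective of (4) lies between $\rho^2V^2$ and $2\rho^2V^2$. □

## 3 Perturbed piecewise affine recursions

Fix an oracle program which, given $\omega\in\{0,1\}^{\mathbb N}$, enumerates a set of edges $E_\omega\subseteq\mathbb N\times\mathbb N$. An *infinite path* is a sequence $u_0,u_1,\dots$ with $(u_j,u_{j+1})\in E_\omega$ for all $j$; repetitions are allowed. We code the oracle by the number

$$\alpha(\omega):=\sum_{i\ge0}2\omega_i3^{-i-1}\in[0,1].$$

Let $N_\alpha(\xi,\iota)\in\mathbb R^n$ be affine in $(\xi,\iota,\alpha)\in\mathbb R^{n+2}$. A *$\delta$-orbit* is a finite or infinite sequence of pairs $(\xi^k,\iota_k)\in[0,1]^{n+1}$ with

$$\xi^{k+1}=[N_\alpha(\xi^k,\iota_k)+r^k]_+,\qquad\|r^k\|_\infty\le\delta\,10^{-k}.$$

The numbers $\iota_k$ are external inputs. One may read $\xi_1^k>0$ as a question asked at time $k$, and $\iota_{k+1}=0$ as the answer "yes".

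**Proposition 2** *There are $n\ge1$, constants $\delta_0,\sigma>0$, and a map $N$ as above with rational coefficients, whose components are at most $1/2$ on $[0,1]^{n+2}$, such that the following holds for every $\omega$ and $\alpha=\alpha(\omega)$.*

(i) *If $E_\omega$ has no infinite path, then every $\delta_0$-orbit has only finitely many $k$ with $\xi_1^k>0$ and $\iota_{k+1}=0$.*

(ii) *If $E_\omega$ has an infinite path, then there are $\delta_1>0$, a point $\xi^0\in[0,1]^n$, and an infinite set $J\subseteq\{4,5,\dots\}$ with gaps of at least $5$, having the following property. If $k\in J$ and a $\delta_1$-orbit starting at $\xi^0$ satisfies, for all $j<k$,*

$$\iota_{j+1}=0\ \text{ if } j\in J,\qquad\iota_{j+1}\ge1/64\ \text{ if } j\notin J, \tag{5}$$

*then $\xi_1^k\ge\sigma$.*

*Proof* *The machine.* We use a counter machine; such machines simulate Turing machines [16]. Its instructions increment a counter, or test a counter for zero and decrement it if it is nonzero. We add instructions that rewind the oracle tape and read its next digit. We also add an instruction "ask", which is always followed by an instruction "listen" that branches on an external answer. The program has two phases.

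1. Empty all counters except the first by repeated tests. Move the content of the first counter to the second, and then back.
2. Let $u$ be the content of the first counter. Enumerate the $v$ with $(u,v)\in E_\omega$, and ask and listen after each one. On "no", continue, idling if the enumeration has ended. On "yes", put $v$ in the first counter and go to Phase 1.

To obtain $\omega_i$, the program puts $i$ in a counter, rewinds, and reads $i+1$ digits.

*Encoding.* Let $L$ be the number of instructions. A configuration is coded by a vector $w$. Its coordinate $w_{\rm ctl}$ equals $l/L$ at instruction $l$, and a flag $w_{\rm live}$ equals $1$. The coordinate $w_{\rm tape}$ is the code of the unread part of $\omega$. A value $m$ in counter $i$ is coded by $w_i=2^{-m}$.

To each branch of instruction $l$ we associate a closed box $C$ in $(w,\iota)$-space. It is defined by $|w_{\rm ctl}-l/L|\le1/(4L)$, $w_{\rm live}\ge1/2$, and the condition in the table. The affine update $U_C$ sets $w_{\rm ctl}$ to the code of the next instruction and makes the listed change.

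| Instruction and branch | Condition | Change |
|---|---|---|
| increment | none | $w_i:=w_i/2$ |
| test, zero | $w_i\ge0.9$ | $w_i:=1$ |
| test, nonzero | $w_i\le0.6$ | $w_i:=2w_i$ |
| rewind | none | $w_{\rm tape}:=\alpha$ |
| read, digit 0 | $w_{\rm tape}\le0.4$ | $w_{\rm tape}:=3w_{\rm tape}$ |
| read, digit 1 | $w_{\rm tape}\ge0.6$ | $w_{\rm tape}:=3w_{\rm tape}-2$ |
| ask | none | none |
| listen, yes | $\iota\le0$ | none |
| listen, no | $\iota\ge1/64$ | none |

Put $\theta:=1/(300L)$. Distinct boxes are more than $4\theta$ apart in the maximum norm. Let $\Delta_C$ be the distance from $(w,\iota)$ to $C$ in that norm, and say that $(w,\iota)$ *executes* $C$ if $\Delta_C\le\theta$. Define

$$T_{\rm live}:=\sum_C[1-\Delta_C/\theta]_+,\qquad S:=2\sum_{C\text{ of type ask}}[1-\Delta_C/\theta]_+-1,$$

and define the other coordinates of $T$ as those of $\sum_C\min\{1,[2-\Delta_C/\theta]_+,[U_C]_+\}$.

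All coordinates of $T$ lie in $[0,1]$. If $C$ is executed, then $T$ agrees, apart from the flag, with $U_C$ clipped to $[0,1]$. The flag $T_{\rm live}$ is $1$ on the boxes and is $0$ if no box is executed. The signal $S$ is $1$ on the ask boxes and is $-1$ unless an ask box is executed.

*The recursion.* The maps $T$ and $S$ are built from $(w,\iota,\alpha)$ by rational affine operations, maxima and minima. Since $\max\{p,q\}=p+[q-p]_+$ and $p=[p]_+-[-p]_+$, they can be evaluated in layers $0,\dots,D-1$, with $D\ge5$, as follows. Layer $0$ is $w$. Each further layer is the positive part of an affine function of the preceding one, and layer $1$ also uses $\iota$ and $\alpha$. The affine function of the last layer produces $(S,1-T)$. We close the loop by letting the new layer $0$ be $[1-v]_+$, where $v$ is the part of the last layer that holds $1-T$.

Put $\beta_0:=2$. For $l\ge1$, choose a positive integer $\beta_l$ such that the affine function of layer $l$ is at most $\beta_l/2$ whenever layer $l-1$ has entries in $[0,\beta_{l-1}]$ and $\iota,\alpha\in[0,1]$. The corresponding bound for layer $0$ holds because $v\ge0$.

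Let $\xi$ collect all layers, with layer $l$ divided by $\beta_l$, and let $\xi_1$ be the coordinate belonging to $S$. Updating all layers simultaneously defines $N$. By Lipschitz continuity there is $\delta_0>0$ such that every $\delta$-orbit with $\delta\le\delta_0$ satisfies

$$w^{k+D}=T(w^k,\iota_k)+\eta^k,\qquad\beta_{D-1}\,\xi_1^{k+D-1}=[S(w^k,\iota_k)+\zeta_k]_+, \tag{6}$$

where $\|\eta^k\|_\infty$ and $|\zeta_k|$ are at most $\theta(\delta/\delta_0)10^{-k}$. Thus each residue class of times modulo $D$ carries its own perturbed copy of the machine.

*Assertion* (i). Suppose that there are infinitely many such $k$. By (6), some copy executes infinitely many ask boxes that are followed by the input $0$. If this copy ever executed no box, its flag would be at most $\theta$ from then on, and it would never execute a box again. Hence it executes a box at every step, follows the control flow of the program, and takes infinitely many yes branches. The error in its $j$-th step, $j=0,1,\dots$, is at most $\theta10^{-j}$.

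Between a yes branch and the next question, the copy completes Phase 1. There every counter takes a zero branch, which resets its coordinate to $1$. From this reset on, assign to the counter the value $m_j\le j$ determined by the instructions executed. By induction,

$$|2^{m_j}w_i-1|\le\sum_{l\ge0}2^{l+1}\theta10^{-l}<1/20,$$

and so all later tests of this counter are correct. Here we use that clipping to $[0,1]$ does not increase errors.

A later rewind at step $j$ is followed by at most $j+1$ reads before the next rewind. During these reads the error in $w_{\rm tape}$ is at most $3^{j+1}\sum_{l\ge j}\theta10^{-l}<1/20$, so they are correct too. After Phase 1 the copy therefore follows an exact computation, starting with some $u\in\mathbb N$ in the first counter. Its yes branches trace an infinite path in $E_\omega$, a contradiction.

*Assertion* (ii). Let $u_0,u_1,\dots$ be an infinite path. Start the machine in Phase 1 with $u_0$ in the first counter and the other counters empty. Answer "yes" precisely when it proposes the next vertex of the path. Let $J$ consist of the times $jD+D-1$ for which step $j$ is a question answered by "yes". Let $\xi^0$ code the initial configuration in layer $0$ and vanish elsewhere.

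Counter values at step $j$ are at most $u_0+j$. With $\delta_1:=3^{-u_0}\delta_0$, the preceding estimates therefore hold from the start. Together with (5), they show inductively that $(w^{jD},\iota_{jD})$ lies in the correct box whenever $jD\le k$. Now (6) gives the claim with $\sigma:=1/(2\beta_{D-1})$. □

## 4 A family of complementarity systems and the analysis of one step

Let $N$ be given by Proposition 2. The variables are $z=(t,s,y,x)$, with scalars $t,s,y$ and $x=(x_0,\dots,x_n)$. Define matrices $A=A_\alpha$ and $B$ by $(A+\iota B)(1,\xi)=(1,N_\alpha(\xi,\iota))$, and put

$$P(z):=\tfrac12(tA+sB),\qquad h(z):=\big(t+t^2,\ \ s+t^2/4,\ \ x+P(z)x\big)\in\mathbb R^{n+3}.$$

The components of $a$ are the $W:=2^{n+3}$ signed sums $\pm h_1\pm\dots\pm h_{n+3}$. Thus

$$\|a\|_\infty=\|h\|_1,\qquad\|a\|_2^2=W\|h\|_2^2,$$

and the same identities hold for the linearizations. This makes both subproblems nearly separable in $x$. With $M:=10^5W$ and $\varphi:=y^4-t/4$, let

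$$c(z):=(1-My)s+x_1+t^2,\qquad d(z):=(1-My)s+\varphi^2.$$

Finally, $b(z)\ge0$ stands for

$$0\le s\le t/2,\qquad 0\le x_i\le x_0\le\varepsilon t\quad(i=1,\dots,n),\qquad t\le1,\qquad|y|\le1/M. \tag{7}$$

The rational number $\varepsilon>0$ is chosen so that (7) implies $\|x\|_1\le t/100$ and $\|P(z)x\|_1\le t^2/100$ for all $\alpha\in[0,1]$. We call this system $\mathscr S_\alpha$ and take $z^*:=0$.

The residual is of order $t$, and the direction of $x$ will follow the recursion of Sect. 3. When the machine raises $x_1$, the method may take a long step in $y$. Such a step spoils the quadratic rate. It also sets $s$ to zero, which the machine reads as "yes".

**Proposition 3** *For every $\alpha\in[0,1]$, the set $\Omega$ is the polytope (7), and $Z=\{(0,0,y,0)\mid|y|\le1/M\}$. Condition 1 holds and Condition 2 fails.*

*Proof* The inequalities (7) imply $c\ge0$ and $d\ge0$. On $\Omega$ we have $\|F(z)\|\ge t$, while $t=0$ forces $s=0$, $x=0$ and $F(z)=0$. This identifies $Z$, and Condition 1 follows from $\operatorname{dist}[z,Z]=O(t)$. The branch $d=0$ has only the solution $0$, but its violation at $(0,0,y,0)\in Z$ is $y^8$. □

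In particular, (3) is a linear program and (4) is a strongly convex quadratic program.

For the rest of this section, $z\in\Omega$ has $t>0$ and lies in a sufficiently small neighborhood of $0$. Implied constants do not depend on $z$, and $o(\cdot)$ refers to $z\to0$. All statements concern both methods. We speak of a *$c$-step* or a *$d$-step* according to the selection used.

Write $P:=P(z)$. The linearization of $h$ at $z$, evaluated at $z'=(t',s',y',x')$, is $e=(e_t,e_s,e_x)$ with

$$e_t=(1+2t)t'-t^2,\qquad e_s=s'+tt'/2-t^2/4,\qquad e_x=(I+P)x'-(P-P(z'))x.$$

Let $\ell$ be the linearization of the selected function $c$ or $d$. In a $d$-step,

$$\ell=R+g\,(y'-y),\qquad R:=(1-My)s'+y^8-\frac{t^2}{16}-\frac{\varphi t'}2,\qquad g:=8y^7-2y^3t-Ms. \tag{8}$$

Put $\nu:=1$ for (3) and $\nu:=\sqrt W$ for (4). Since $t\le\|h(z)\|_2\le\|h(z)\|_1\le1.6t$ and $0\le\min\{c,d\}\le0.6t$, we have

$$\nu t\le\rho\le2\nu t,\qquad\nu|e_t|\le\|F(z)+G(z)(z'-z)\|\le\nu(\|e\|_1+|\ell|).$$

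It follows that

$$t^+\le t^2+2tV(z^+). \tag{9}$$

**Proposition 4** *The following assertions are valid.*

(i) *Every step satisfies $V(z^+)=O(t^{1/8})$ and $t^+=O(t^{9/8})$.*

(ii) *Every $d$-step satisfies $V(z^+)=O(t+y^8/t)$.*

(iii) *Every $c$-step, and every $d$-step with $\varphi\le0$, satisfies $\|z^+-z\|\le4t$ and $t^+\le8t^2$.*

(iv) *After a $c$-step, $c(z^+)<d(z^+)$.*

*Proof* Apply Proposition 1 with $z'=(0,0,y,0)$. There $\|z'-z\|\le1.6t$ and $\|e\|_1\le1.26t^2$. Moreover, $\ell=-t^2$ in a $c$-step and $\ell=y^8-t^2/16$ in a $d$-step. This gives (ii). In the cases of (iii) it gives $V(z^+)\le3.3t$, and (iii) follows from (9).

For (i), by (ii), (iii) and (9) it remains to consider a $d$-step with $|y|^7\ge Mt$. Then $|g|\ge7|y|^7$. Also, $d\le c$ gives $\varphi^2\le x_1+t^2$, so that $y^8=O(t)$. At the point

$$z'=(0,0,y-y^8/g,0)\in\Omega \tag{10}$$

we have $\ell=-t^2/16$, and hence $V(z')=O(t+|y|)=O(t^{1/8})$.

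In a $c$-step $\varphi^2\ge t^2$, so $y^4\ge5t/4$. By (iii), the new value of $\varphi$ is at least $t$, whereas $x_1^++(t^+)^2\le0.08t^2+64t^4<t^2$. This proves (iv). □

Thus a run that has made one $c$-step makes only $c$-steps afterwards. The $d$-steps need a closer look.

**Proposition 5** *There is $\Lambda\ge2$ such that every $d$-step has the following properties.*

(i) $t^+\ge0.9t^2$.

(ii) $x^+=[Px+O(t^{9/8}x_0)]_+$.

(iii) *If $\varphi\le0$, then $s^+\ge t^2/8$.*

(iv) *If $y^8>\Lambda t^2$, then $s^+=0$.*

(v) *If $s\ge t/64$ and $y^7/(Ms)\in[2/15,1]$, then $s^+=0$ and $t^+\ge t^{7/4}$. Moreover, $y^+\le-y/2$ if this quotient equals $2/15$, and $y^+\ge y/2$ if it equals $1$.*

*Proof* We first record what optimality means for each method. Unless stated otherwise, $e$, $\ell$ and $R$ are evaluated at $z^+$. By (7), $\|e\|_1=O(t^2+t^+)$. Recall also that $\varphi^2=O(t)$.

*Subproblem* (4). The bounds on $y^+$ are inactive, so optimality in $y'$ gives

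$$\ell=\frac{\rho^2}{\rho^2+g^2}\,R. \tag{11}$$

The partial derivatives of half the objective with respect to $t'$ and $s'$ are

$$\partial_t=W(1+2t)e_t-\varphi\ell/2+O(t^3+tt^+),\qquad\partial_s=We_s+(1-My)\ell+o(t^2). \tag{12}$$

Increasing $t^+$ is feasible, so $\partial_t\ge0$.

*Subproblem* (3). Put $\tau:=\rho V(z^+)=O(t^{9/8})$. We have $\tau/\rho\ge t-t^+\ge0.9t$, and so $\tau\ge0.9t^2$. Call $z'\in\Omega$ *admissible* if $\|z'-z\|_\infty\le\tau/\rho$ and $\ell(z')\le\tau$. The point $z^+$ is admissible. For points of $\Omega$ with $t'\le t$, the step bounds on $s'$ and $x'$ hold automatically. We claim that

$$\|e(z')\|_1\ge\tau=\|e(z^+)\|_1\quad\text{for all admissible }z'. \tag{13}$$

Since $\|e(z^+)\|_1\le\tau$, it suffices to exclude an admissible $z'$ with $\|e(z')\|_1<\tau$. Such a point has $t'\le t^2+\tau<t$ and, by (8), $R(z')>-\tau$. We can modify it to obtain $|\ell|<\tau$, keeping it admissible with $\|e\|_1<\tau$:

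- If $\ell\le-\tau$, move $y'$ towards $y$. This does not affect $e$.
- If $\ell=\tau$ and $\varphi>0$, increase $t'$ slightly.
- If $\ell=\tau$ and $\varphi\le0$, move slightly towards $(t',0,y,x')$, where $\ell\le tt'/8<\tau$.

A further small move towards $z$ gives $V<\tau/\rho$, contrary to the optimality of $z^+$. This proves (13).

(i) Consider (4). If $\varphi>0$, then $R\ge-\varphi t^+/2$. If $\varphi\le0$, then $|\varphi|\le t/4$ and $R=O(t^2+t^+)$. In both cases (11) gives $\varphi\ell\ge-O(t^3+tt^+)$. Hence $\partial_t\ge0$ yields $t^+\ge(1-O(t))t^2$.

For (3), suppose that $e_t<0$. A small increase of $t^+$ decreases $\|e\|_1$, because $e_s$ and $e_x$ change only at the rate $O(t)$. If $\varphi>0$, the new point is admissible. If $\varphi\le0$, first reset $y^+$ to $y$; this gives $\ell\le0.6t^2<\tau$, since $s^+\le t^+/2<t^2/2$. Either way (13) is violated. So $e_t\ge0$.

(ii) Fix $t^+,s^+,y^+$ and put $q:=(P-P(z^+))x=Px+O(t^{9/8}x_0)$, so that $e_x=(I+P)x'-q$. Subject to (7), the vector $x^+$ minimizes $W\|e_x\|_2^2+\rho^2\|x'-x\|_2^2$ in the case of (4). By (13), it minimizes $\|e_x\|_1$ in the case of (3).

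Let $\hat x$ be any minimizer of the same function over the whole orthant $x'\ge0$. For (4), the optimality condition is

$$\hat x=\big[q-P\hat x-P^\top e_x(\hat x)-(\rho^2/W)(\hat x-x)\big]_+.$$

For (3), since $\|P\|=O(t)$, changing one coordinate would decrease $\|e_x\|_1$ unless $\min\{\hat x,e_x(\hat x)\}=0$. Hence $\hat x=[q-P\hat x]_+$. In both cases we obtain first $\|\hat x\|=O(tx_0)$, and then $\hat x=[Px+O(t^{9/8}x_0)]_+$.

The component of $Px$ with index $0$ is $tx_0/2$. The other components are at most $tx_0/4$, because $N\le1/2$. Therefore $\hat x_i\le\hat x_0\le0.6\varepsilon t^2<\varepsilon t^+$. All minimizers over the orthant thus satisfy (7), and $x^+$ is one of them. This proves (ii), and shows that $x_0^+<\varepsilon t^+$.

(iii) Suppose that $s^+<t^2/8$. By (i), $s^+$ can be increased within $\Omega$. We have $e_s\le-t^2/8+o(t^2)$ and $R\le t^2/8+o(t^2)$. For (4), relations (11) and (12) give $\partial_s<0$, a contradiction. For (3), reset $y^+$ to $y$ and increase $s^+$ slightly. The new point is admissible and violates (13).

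(iv) Here $y^4>t$ and $t^+=o(t)$, so $R\ge y^8/2$. Also $|g|=O(t+|y|^7)$. Using (11) for (4), and $\tau\ge\ell\ge R-|g|\tau/\rho$ for (3), we obtain

$$\ell\gtrsim\min\{y^8,\ t^2/y^6\}\quad\text{for (4)},\qquad\tau\gtrsim\min\{y^8,\ t|y|\}\quad\text{for (3)}. \tag{14}$$

The implied constants do not depend on $\Lambda$, and both minima are at least $\Lambda t^2$ near $0$. Take $\Lambda$ large.

For (4), the bound $e_s\ge-t^2/4$ now gives $\partial_s>0$, so $s^+=0$. For (3), the relation $\tau=\|e\|_1=O(t^2+t^+)$ gives $t^+\gtrsim\tau$ and $e_t>0$. Moreover, $\tau/\rho>t$, so the step bound on $t^+$ is inactive. If $s^+>0$, decrease $s^+$ by a small $\eta>0$ and $t^+$ by $2\eta$. The point stays in $\Omega$, the value of $\ell$ decreases, and $\|e\|_1$ decreases by at least $(1-O(t))\eta$. This violates (13).

(v) Now $Mt/480\le y^7\le Mt/2$. Hence (iv) applies, and both minima in (14) are of order $t^{8/7}$. For (3) we get $t^+\gtrsim\tau\gtrsim t^{8/7}$. For (4) we get $\varphi\ell\gtrsim t^{12/7}$, and $\partial_t\ge0$ yields $t^+\gtrsim t^{12/7}$. In both cases $t^+\ge t^{7/4}$.

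Next, $g=(8-Ms/y^7+o(1))y^7$, and $8-Ms/y^7$ ranges from $1/2$ to $7$. The point (10) therefore has $V\le4y$. By Proposition 1 and the choice of $M$,

$$|\ell|\le\rho V(z^+)\le12\sqrt W\,ty\le y^8/10.$$

Since $R=(1+o(1))y^8$, the number $y-y^+=(R-\ell)/g$ lies between $0.8y^8/g$ and $1.2y^8/g$. At the two ends of the interval, $y^8/g$ equals $(2+o(1))y$ and $(1/7+o(1))y$, respectively. The claim follows. □

For $x_0>0$, put $\xi:=(x_1,\dots,x_n)/x_0$ and $\iota:=s/t$. Then $Px=\tfrac12tx_0\,(1,N_\alpha(\xi,\iota))$. By Proposition 5(ii), every $d$-step satisfies

$$x_0^+\ge tx_0/3,\qquad\xi^+=[N_\alpha(\xi,\iota)+O(t^{1/8})]_+. \tag{15}$$

If $x_0=0$, then $x^+=0$.

## 5 Local convergence for the family

Write $z^k=(t_k,s_k,y_k,x^k)$. By Proposition 4(i), a run that starts close enough to $0$ satisfies $t_{k+1}\le t_k^{1.1}$ and stays in the neighborhood used in Sect. 4. If it is infinite, it converges R-superlinearly to a solution.

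Suppose in addition that the run consists of $d$-steps and that $x_0^0>0$. By (15), $(\xi^k,\iota_k)$ is then a $\delta$-orbit for any prescribed $\delta>0$, provided that $t_0$ is small enough.

**Proposition 6** *If $E_\omega$ has no infinite path, then both methods have Property Q for $\mathscr S_{\alpha(\omega)}$.*

*Proof* Consider an infinite run starting close to $0$. We show that

$$\|z^{k+1}-z^k\|=O(t_k),\qquad t_{k+1}=O(t_k^2)\qquad\text{for all large }k. \tag{16}$$

If the run contains a $c$-step, this follows from Proposition 4(iii) and (iv). Otherwise, by Proposition 4(ii) and (9), it suffices to show that $y_k^8>\Lambda t_k^2$ holds only finitely often.

At such an index $\varphi^2>t_k^2$, so $d\le c$ forces $x_1^k>0$. This is impossible if $x_0^0=0$. If $x_0^0>0$, then $\xi_1^k>0$, and $\iota_{k+1}=0$ by Proposition 5(iv). Proposition 2(i) allows only finitely many such indices.

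The limit $\bar z$ has $t$-component zero. Thus (16) gives $\|z^{k+1}-\bar z\|=O(t_{k+1})=O(t_k^2)=O(\|z^k-\bar z\|^2)$. □

For the converse, we must find a run that supplies a prescribed infinite sequence of answers. We use a standard fact about continua, that is, nonempty compact connected metric spaces. If $K$ is a continuum, $f:K\to\mathbb R$ is continuous, $p<q$, and $[p,q]\subseteq f(K)$, then $f$ maps some subcontinuum onto $[p,q]$. Otherwise no component of $f^{-1}([p,q])$ would meet both $f^{-1}(p)$ and $f^{-1}(q)$. By the cut wire theorem [17, Theorem 5.2], $f^{-1}([p,q])$ would split into two disjoint closed sets, each containing one of these fibers. This would disconnect $K$.

**Proposition 7** *If $E_\omega$ has an infinite path, then each method has infinite runs for $\mathscr S_{\alpha(\omega)}$ that start arbitrarily close to $0$, converge to $0$, and satisfy $d(z^k)<c(z^k)$ for all $k$, as well as*

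$$\lim_{k\to\infty}t_k^{\,2^{-k}}=1,\qquad\limsup_{k\to\infty}\frac{\|z^{k+1}\|}{\|z^k\|}\ge1. \tag{17}$$

*Proof* Take $\delta_1$, $\xi^0$ and $J$ from Proposition 2(ii), and fix a small $t_0>0$. Call a step *quiet* if $\varphi\le0$; this implies $d<c$. Call it a *jump* if $d<c$ and the hypothesis of Proposition 5(v) holds. Call a run *conforming* if it starts in

$$K_0:=\{(t_0,\,0,\,y,\,\varepsilon t_0(1,\xi^0))\mid|y|\le t_0^{2/15}\},$$

jumps at the times in $J$, and is quiet at all other times. Along a conforming run, $t_k>0$ by Proposition 5(i). Relation (5) holds by Propositions 4(iii), 5(iii) and 5(v).

We first show that a conforming run $(z^0,\dots,z^k)$ with $k\in J$ satisfies

$$x_0^k\ge t_k^{9/8},\qquad\text{and hence}\qquad x_1^k\ge\sigma t_k^{9/8}. \tag{18}$$

The second inequality follows from the first by Proposition 2(ii). Suppose that $x_0^j\ge t_j^2$, as is the case for $j=0$. After $i\ge4$ quiet steps, (15) and Proposition 4(iii) give

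$$x_0^{j+i}/t_{j+i}\ge24^{-i}t_j\ge(8t_j)^{2^{i-3}}\ge t_{j+i}^{1/8}.$$

If a jump follows, then $x_0^+\ge t^{17/8}/3\ge(t^+)^2$ by Proposition 4(i). Every time in $J$ is preceded by at least four quiet steps, so (18) follows by induction.

Next we construct continua $K_k$ of conforming runs $(z^0,\dots,z^k)$, such that $K_k$ contains a run with $y_k\ge t_k^{2/15}$ and a run with $y_k\le-t_k^{2/15}$. The set $K_0$ qualifies. Given $K_k$, choose a subcontinuum $K_k'$ as follows.

- If $k\notin J$, require that $y_k/(t_k/4)^{1/4}$ map $K_k'$ onto $[-1,1]$. The next step is then quiet.
- If $k\in J$, then $t_k/64\le s_k\le t_k/2$ on $K_k$. Since $2/15<1/7$, we can require that $y_k^7/(Ms_k)$ map $K_k'$ onto $[2/15,1]$. On $K_k'$ we have $\varphi^2=O(t_k^{8/7})$, which is less than $x_1^k$ by (18). So $d<c$, and the next step is a jump.

Let $K_{k+1}$ consist of all extensions of runs in $K_k'$ by one step. The same selection is used throughout $K_k'$. Each subproblem therefore minimizes, over the fixed polytope $\Omega$, a function that is convex in $z'$ and jointly continuous in $(z,z')$. Hence $K_{k+1}$ is compact, and its projection onto the connected set $K_k'$ has nonempty convex fibers. It follows that $K_{k+1}$ is a continuum.

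Consider the runs in $K_k'$ that attain the two ends of the chosen interval. Their values $y_{k+1}$ have opposite signs, by Proposition 4(iii) or 5(v). After a quiet step, $|y_{k+1}|\gtrsim t_k^{1/4}$, whereas $t_{k+1}^{2/15}=O(t_k^{4/15})$. After a jump, $|y_{k+1}|\gtrsim t_k^{1/7}$, whereas $t_{k+1}^{2/15}=O(t_k^{3/20})$. Since $1/4<4/15$ and $1/7<3/20$, the induction is complete.

By compactness there is an infinite run all of whose initial segments lie in the sets $K_k$. It converges to $0$, since $t_k\to0$ and $|y_k|=O(t_k^{1/7})$.

Put $\lambda_k:=\log(2/t_k)$. Proposition 5(i) gives $\lambda_{k+1}\le2\lambda_k$ for all $k$, and Proposition 5(v) gives $\lambda_{k+1}\le\frac74\lambda_k$ for $k\in J$. As $J$ is infinite, $2^{-k}\lambda_k\to0$. This is the first relation in (17).

For $k\in J$, the preceding step is quiet, so $\|z^k-z^{k-1}\|\le4t_{k-1}$. On the other hand, $\|z^k\|\gtrsim t_k^{1/7}\gtrsim t_{k-1}^{2/7}$. Thus $\|z^k\|/\|z^{k-1}\|\to1$ along $J$. □

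The quantities $\|z^k\|$, $\|F(z^k)\|$ and $\operatorname{dist}[z^k,Z]$ are all at least $t_k$. Propositions 3, 6 and 7 therefore give our first main result.

**Theorem 1** *For every oracle program enumerating graphs $E_\omega$, there is a family of systems $\mathscr S_\alpha$, $\alpha\in[0,1]$, of the form (1) with the following properties.*

(i) *There is one complementarity pair. The data have degree at most eight, and their coefficients are rational affine functions of $\alpha$. The set $\Omega$ is a polytope, $Z$ is a segment, and neither depends on $\alpha$. Condition 1 holds at $z^*=0$.*

(ii) *If $E_\omega$ has no infinite path, then methods (3) and (4) have Property Q for $\mathscr S_{\alpha(\omega)}$.*

(iii) *If $E_\omega$ has an infinite path, then each method has runs for $\mathscr S_{\alpha(\omega)}$ that start arbitrarily close to $z^*$ and converge to $z^*$, but neither R-quadratically nor Q-linearly. Their residuals and their distances to $Z$ also fail to converge R-quadratically.*

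The runs in (iii) never meet a point with $c=d$. So the dichotomy does not depend on how $G$ is chosen at such points.

## 6 Consequences for convergence conditions

Fix the numbers of variables, equations, inequalities and complementarity pairs. Identify each system of degree at most eight having the solution $z^*=0$ with its vector of coefficients. For either method, let $\mathscr Q$ be the set of systems with Property Q.

A set is *analytic* if it is the projection of a Borel set along a complete separable metric space. It is *coanalytic* if its complement is analytic. Borel sets are analytic. Analytic sets are closed under countable unions, countable intersections and continuous preimages [13].

A set of integers is $\Pi^1_1$ if it is defined by one universal quantifier over integer sequences, followed by an arithmetical formula. It is $\Pi^1_1$-*complete* if, in addition, every such set reduces to it by a computable map. A complete set is undecidable, even with an oracle for any finite iterate of the halting problem.

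We use two classical facts. The well-founded trees on $\mathbb N$ form a set that is not analytic [13, Sect. 27]. The indices of computable well-founded trees form a $\Pi^1_1$-complete set, and hardness holds for uniformly computable sequences of trees [18, Chapter 16]. Viewed as a graph with edges from parents to children, a tree is well-founded exactly when it has no infinite path.

**Theorem 2** *For each of the methods (3) and (4), the set $\mathscr Q$ is coanalytic and its rational members form a $\Pi^1_1$ set. For a suitable fixed size, with one complementarity pair, the following assertions hold.*

(i) *The set $\mathscr Q$ is not analytic. In particular, it is not Borel.*

(ii) *Membership in $\mathscr Q$ is $\Pi^1_1$-complete for systems with rational coefficients.*

*Both lower bounds hold on a single family as in Theorem 1(i). They remain true if Q-quadratic convergence in Property Q is replaced by R-quadratic, Q-superlinear or Q-linear convergence.*

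*Proof* The statement that $z^+$ is a possible successor of $z$ is a first-order formula in $z$, $z^+$ and the coefficients. By Tarski's effective quantifier elimination, it is a computable Boolean combination of polynomial inequalities.

Now consider the statement that a given sequence is an infinite run, starts within distance $1/j$ of $0$, and does not converge Q-quadratically to a solution. This statement is Borel in the sequence and the coefficients. For rational coefficients, it is arithmetical in a code of the sequence. Property Q fails if and only if such a sequence exists for every $j$. This proves the upper bounds, since the classes in question are closed under quantifiers over integers.

For the lower bounds, apply Theorem 1 to a universal program. On the oracle $\omega=0^m1\omega'$, it enumerates the graph that the $m$-th oracle program enumerates with oracle $\omega'$.

For a suitable fixed $m$, this graph is the tree coded by $\omega'$. The well-founded trees are then a continuous preimage of $\{\alpha\mid\mathscr S_\alpha\in\mathscr Q\}$. This proves (i).

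For $\omega'=0^\infty$, the parameter is the rational number $2\cdot3^{-m-1}$. From a program deciding a tree, one computes an index $m$ that enumerates its edges. This proves (ii).

Finally, by Theorem 1(ii) and (iii), all the listed notions of convergence select the same parameters $\alpha(\omega)$. □

**Corollary 1** *Consider systems of the size in Theorem 2, and a condition that is sufficient for Property Q of one of the two methods. Suppose that it defines an analytic set of coefficients. Then it fails for uncountably many systems that satisfy Condition 1 and for which both methods have Property Q.*

*Proof* Use the universal family above. The oracles $\omega$ for which $\mathscr S_{\alpha(\omega)}$ satisfies the condition form an analytic set. By Theorem 1, it is contained in the set of $\omega$ for which $E_\omega$ has no infinite path. The latter set is not analytic, so the difference is uncountable. □

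The corollary applies to the piecewise error bound and to every countable combination of semialgebraic conditions. It also applies to conditions that ask for an auxiliary object, such as a majorizing sequence or a continuous Lyapunov function on a compact ball, provided that the requirements on the object and the data are jointly Borel.

## 7 Concluding remarks

The piecewise error bound of [8] is sufficient for local quadratic convergence of methods (3) and (4). Our examples show that it is not necessary and that the ordinary error bound is not sufficient. They also show that no Borel condition on the data lies exactly on the boundary between success and failure.

The result concerns these two methods, with the norms and the regularization parameter stated in Sect. 1. The size of the universal family is fixed but large, and we have not tried to minimize it. All nearby infinite runs in the family converge R-superlinearly, and we make no claim about the measure of the exceptional starting points. We leave open whether R-superlinear convergence has a Borel characterization, and whether quadratic convergence has one within the class of KKT systems.
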